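\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}

\title{Almost sure strong convergence of viscosity schemes for stationary
sequences of nonexpansive mappings in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newenvironment{myproof}{\noindent{\it Proof:}}{\hfill$\Box$\par\medskip}

\DeclareMathOperator{\Fix}{Fix}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\psca}[1]{\left\langle #1\right\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Hyp}[1]{$\mathbf H_{#1}$}

\begin{document}
\maketitle

\begin{abstract}
Let $C$ be a closed convex subset of a separable reflexive Banach space whose
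norm is uniformly G\^ateaux differentiable, $f$ a contraction of $C$, and
$\{T_n\}$ a stationary ergodic sequence of nonexpansive self-mappings of $C$.
No common fixed point, compactness or independence is assumed. For
nonincreasing, nonsummable steps $\alpha_n=O(1/n)$ we prove that the scheme
\[
 x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_nx_n
\]
obeys an alternative. Either the Ces\`aro means of $\norm{x_n}$ tend to infinity
almost surely, or $\norm{x_n-\xi_n}\to0$ almost surely, where
$\xi_{n+1}=T_n\xi_n$ is an integrable stationary orbit singled out by a
variational inequality. The condition $\alpha_n=O(1/n)$ is necessary. A variant
of the scheme finds a stationary orbit whenever one exists, with no moment
condition.
\end{abstract}

\section{Introduction and preliminaries}

Throughout, $C$ is a nonempty closed convex subset of a real Banach space $X$.
After a translation we suppose that $0\in C$. A self-mapping of $C$ is
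{\em nonexpansive} if it is $1$-Lipschitz, and a {\em $\kappa$-contraction} if
it is $\kappa$-Lipschitz with $\kappa\in(0,1)$.

We call $X$ an {\em $\cR$ space} if it is reflexive and its norm is uniformly
G\^ateaux differentiable. The second condition means that each $a\in X$ has a
unique $Ja\in X^\star$ with $\psca{a,Ja}=\norm a^2=\norm{Ja}^2$, and that for
all $h\in X$ and $M>0$
\begin{equation}\label{rho}
 \rho(h,M,\delta):=\sup\left\{|\psca{h,Ja-Jb}| :
 \norm a,\norm b\le M,\ \norm{a-b}\le\delta\right\}
\end{equation}
tends to $0$ with $\delta$. Note that $\rho$ is $2M$-Lipschitz in $h$. Since $J$
is the derivative of $\frac12\norm\cdot^2$,
\begin{equation}\label{subgrad}
 \norm{a+b}^2\ge\norm a^2+2\psca{b,Ja}\qquad(a,b\in X).
\end{equation}
Uniformly smooth spaces are $\cR$ spaces. So are reflexive spaces with a weakly
continuous duality mapping for some gauge, because two sequences of unit vectors
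whose difference tends to $0$ have the same weak limit along a subsequence. Thus
the three classes $\mathcal B_{\rm us}$, $\mathcal B_{\rm rug}$,
$\mathcal B_{\rm rwsc}$ of Chancelier \cite{chancelier} consist of $\cR$ spaces.

Two results on a single mapping will be used.

\begin{thm}[\cite{openai}]\label{fpp}
Every reflexive real Banach space has the fixed point property: each
nonexpansive self-mapping of a nonempty bounded closed convex subset has a fixed
point.
\end{thm}

\begin{thm}[\cite{reich,takahashi-ueda}]\label{reich}
Let $Y$ be an $\cR$ space with the fixed point property, $D\subset Y$ closed and
convex, and $T:D\to D$ nonexpansive with $\Fix(T)\neq\emptyset$. For $u\in D$,
the solution of $z^t=tu+(1-t)Tz^t$ converges strongly as $t\downarrow0$ to a
point $Qu\in\Fix(T)$, and $\psca{u-Qu,J(q-Qu)}\le0$ for all $q\in\Fix(T)$.
\end{thm}

For this form of Theorem \ref{reich} see \cite[Lemma 2.3]{aoyama-toyoda}; the
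inequality expresses that $Q$ is a sunny nonexpansive retraction
\cite{goebel-reich}. Theorem \ref{fpp} comes from a recent preprint. We apply it
only to the Bochner space $L^2(X)$. If $X$ is uniformly smooth or uniformly
convex then so is $L^2(X)$, and the classical fixed point theorems
\cite{goebel-kirk} suffice.

For a constant sequence $T_n=T$, the strong convergence of
\begin{equation}\label{det}
 x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_nx_n
\end{equation}
was established in increasing generality in
\cite{halpern,wittmann,shioji-takahashi,moudafi,xu-2004}. Chancelier
\cite{chancelier} sought one theorem covering the variable sequences $\{T_n\}$
met in applications. His criteria require a common fixed point and a bound on
$T_{n+N}-T_n$ for some fixed $N$. Other results, such as
\cite{bauschke,hirstoaga,aktt,aoyama-toyoda}, also require a common fixed point,
together with a periodic or quasi-cyclic order, a summable variation, or a
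condition tying $\{T_n\}$ to one fixed mapping.

Our aim is to replace these requirements by {\em stationarity}. This covers
periodic and quasi-periodic sequences, independent sampling, Markov sampling and
arbitrary ergodic noise. We first have to say what replaces the common fixed
point.

From now on $X$ is separable. Let $\theta$ be an invertible, bimeasurable,
ergodic measure preserving transformation of a probability space
$(\Omega,\Prob)$. For a random variable $\zeta$ we write
$\zeta_n:=\zeta\circ\theta^n$, $n\in\mathbb Z$. (Iterates such as $x_n$, $y_n$,
and quantities defined from them, are not of this form.) A {\em stationary
sequence} of nonexpansive mappings is a sequence $T_n=T(\theta^n\omega,\cdot)$,
where $T:\Omega\times C\to C$ is measurable in its first variable and
nonexpansive in its second. A {\em random point} is a measurable
$\zeta:\Omega\to C$, modulo null sets. We put $\cT\zeta:=T_{-1}\zeta_{-1}$, so
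that
\begin{equation}\label{lift}
 (\cT\zeta)_{n+1}=T_n\zeta_n,\qquad
 \norm{\cT\zeta-\cT\eta}\le\norm{\zeta-\eta}\circ\theta^{-1}.
\end{equation}
A {\em stationary orbit} is a random point $\xi$ with $\cT\xi=\xi$, that is,
$\xi_{n+1}=T_n\xi_n$ almost surely (a.s.) for all $n$. The set of stationary
orbits is denoted by $\cS$. Common fixed points are constant stationary orbits.

If $\xi,\eta\in\cS$, then $\norm{\xi-\eta}$ does not increase under $\theta$.
Taking expectations of its arctangent shows that it is invariant. By ergodicity,
\begin{equation}\label{const}
 \norm{\xi-\eta}\ \text{ is a.s.\ equal to a constant }d(\xi,\eta).
\end{equation}
In particular, if one stationary orbit is integrable then all are. When
$\cS\ne\emptyset$ we choose $p\in\cS$ and, for $q\in\{1,2,\infty\}$, let $\cC_q$
be the set of random points $\zeta$ with $\zeta-p\in L^q(X)$. By \eqref{const}
this set contains $\cS$ and does not depend on $p$. It is convex and complete
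for the distance $\norm{\zeta-\eta}_q$, and $\cT$ is a nonexpansive self-mapping
of it. Hence for $u\in\cC_q$ and $t\in(0,1)$ there is a unique
$z^t(u)\in\cC_q$ with
\[
 z^t(u)=tu+(1-t)\cT z^t(u).
\]
In an $\cR$ space, $Qu:=\lim_{t\to0}z^t(u)$ defines a nonexpansive retraction
$Q:\cC_1\to\cS$ (Lemma \ref{retraction}).

The main theorem says that the iterates \eqref{det} become asymptotic, in norm
and along almost every realization, to a stationary orbit selected through $Q$.
Convergence in mean is close to what one gets by applying the deterministic
theory to $\cT$ in $L^2(X)$. Almost sure convergence cannot be obtained in that
way: it contains Birkhoff's theorem, and it is false for $\alpha_n=(n+2)^{-a}$,
$0<a<1$, although these steps are admissible in the deterministic theory. The
key is Lemma \ref{domination}. Up to small deterministic terms, it bounds the
error of the nonlinear scheme, path by path, by a {\em linear} ergodic average
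of a scalar function of small mean.

To our knowledge the closest results on random sequences are the following. Beck
and Schwartz \cite{beck-schwartz} proved a random ergodic theorem for linear
contractions of a reflexive space. For the plain iteration $x_{n+1}=T_nx_n$,
Matias and Pent\'on Machado \cite{matias} proved almost sure convergence for
stationary ergodic paracontractions with a common fixed point, in spaces whose
closed balls are compact. Hermer, Luke and Sturm \cite{hls} dropped the common
fixed point for independent mappings of a Euclidean space. Given an invariant
measure, they obtained convergence in law for averaged mappings, and Ces\`aro
convergence of the laws for nonexpansive ones. Stochastic Halpern methods such as
\cite{iiduka,kaya} address another question: they approximate a fixed point of a
mean operator from batches of samples.

Three ideas are borrowed. The passage to a Bochner space is that of
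\cite{beck-schwartz}. The comparison with $z^t$ in Lemma \ref{telescope} is a
pathwise form of an argument of Shioji and Takahashi \cite{shioji-takahashi}.
The reduction of a contraction to a prescribed anchor is due to Suzuki
\cite{suzuki}.

Section \ref{secmain} contains the theorems, followed by a series of examples.
The lemmas on which the proofs rest are gathered in Section \ref{seclem}.

\section{Main theorem}\label{secmain}

We allow the contraction to be random too, and consider
\begin{equation}\label{scheme}
 x_{n+1}=\alpha_nf_n(x_n)+(1-\alpha_n)T_nx_n,\qquad x_0\in C,
\end{equation}
where $\{f_n\}$ is a stationary sequence over the same $\theta$. We write
$\cF\zeta:=f_{-1}(\zeta_{-1})$. The steps $\alpha_n\in(0,1)$ are deterministic,
and we use two hypotheses on them.

\medskip\noindent
\Hyp1: $\alpha_n\to0$, $\sum\alpha_n=\infty$, and either
$\sum|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_{n+1}/\alpha_n\to1$.

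\medskip\noindent
\Hyp2: $\{\alpha_n\}$ is nonincreasing, $\sum\alpha_n=\infty$, and
$\sup_nn\alpha_n<\infty$.

\medskip\noindent
The first is hypothesis $\mathbf H_{3,1}$ of \cite{chancelier}. The second
implies the first and holds for $\alpha_n=1/(n+2)$. To any steps we attach, for
$0\le k\le n$ and with $w_{n,-1}:=0$,
\[
 w_{n,k}:=\alpha_k\prod_{j=k+1}^n(1-\alpha_j),\qquad
 D_n:=\sum_{k=0}^n\bigl(|w_{n,k}-w_{n,k-1}|+\alpha_kw_{n,k}\bigr).
\]
Note that $\sum_kw_{n,k}=1-\prod_{j\le n}(1-\alpha_j)\le1$.

\begin{thm}\label{mainthm}
Let $X$ be a separable $\cR$ space, $\{T_n\}$ a stationary sequence of
nonexpansive self-mappings of $C$, and $\{f_n\}$ a stationary sequence of
$\kappa$-contractions of $C$ with $\E\norm{f_0(0)}<\infty$. Let $\{x_n\}$ be
given by \eqref{scheme}.
\begin{itemize}
\item[(a)] Suppose that there is an integrable stationary orbit. This is the case
if $C$ is bounded, or if the $T_n$ have a common fixed point. Then exactly one
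$\xi=:\mathbf Q(f)$ in $\cS$ satisfies
\begin{equation}\label{vi}
 \E\psca{f_0(\xi_0)-\xi_1,J(\eta_1-\xi_1)}\le0\quad\text{for all }\eta\in\cS.
\end{equation}
Under \Hyp1 we have $\E\norm{x_n-\xi_n}\to0$. Under \Hyp2 we also have
\[
 \norm{x_n-\xi_n}\to0\quad\text{almost surely.}
\]
\item[(b)] If there is no integrable stationary orbit and $\alpha_n\to0$, then
$\frac1N\sum_{n<N}\norm{x_n}\to\infty$ almost surely.
\end{itemize}
\end{thm}

\begin{myproof}
Part (b) is Lemma \ref{escape}(ii), and Lemma \ref{existence} gives a stationary
orbit when $C$ is bounded.

In case (a), $\cC_1$ is the set of integrable random points and $\cF$ is a
$\kappa$-contraction of $\cC_1$. So $Q\circ\cF$ has a unique fixed point $\xi$.
By Lemma \ref{retraction}, $\xi$ is the only solution of \eqref{vi} in $\cS$.
Put $u:=\cF\xi$, so that $Qu=\xi$ and $u_{n+1}=f_n(\xi_n)$. Define
\begin{equation}\label{anchored}
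 y_0=\xi_0,\qquad y_{n+1}=\alpha_nu_{n+1}+(1-\alpha_n)T_ny_n,
\end{equation}
and $\delta_n:=\norm{y_n-\xi_n}$. Given $\epsilon>0$, Lemma \ref{domination}
provides a constant $K$ and a random variable $g\ge0$ with $\E g\le\epsilon$ such
that
\[
 \delta_{n+1}\le\epsilon+\sum_{k=0}^nw_{n,k}\,g_{k+1}+KD_n .
\]
By Lemma \ref{weights}, $\limsup\E\delta_n\le2\epsilon$ under \Hyp1, and
$\limsup\delta_n\le2\epsilon$ a.s.\ under \Hyp2. Hence $\E\delta_n\to0$,
respectively $\delta_n\to0$ a.s. Finally $e_n:=\norm{x_n-y_n}$ satisfies
\begin{equation}\label{compare}
 e_{n+1}\le(1-\alpha_n)e_n+\kappa\alpha_n\norm{x_n-\xi_n}
 \le\bigl(1-(1-\kappa)\alpha_n\bigr)e_n+\kappa\alpha_n\delta_n .
\end{equation}
We conclude by applying Lemma \ref{xu} to $\E e_n$, respectively to $e_n$.
\end{myproof}

\begin{rem}
Among nonincreasing steps satisfying \Hyp1, hypothesis \Hyp2 is necessary as
well as sufficient for the almost sure statement to hold for all data. This is
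Theorem \ref{sharp} below.
\end{rem}

The same estimate gives a pointwise form of Theorem \ref{reich}.

\begin{cor}\label{implicit}
In case (a) of Theorem \ref{mainthm}, let $x^t\in\cC_1$ solve
$x^t=t\cF x^t+(1-t)\cT x^t$. There is a version of $x^t$ which is continuous in
$t\in(0,1)$, and it converges to $\mathbf Q(f)$ almost surely and in mean as
$t\to0$.
\end{cor}

\begin{myproof}
Put $r:=(1-\kappa)t$. The iterates of order $n$ and $n+1$ of $t\cF+(1-t)\cT$ at
$0$ differ by at most $(1-r)^n(\norm{\cF0}+\norm{\cT0})\circ\theta^{-n}$. The
second factor is a.s.\ $O(n)$ by Birkhoff's theorem. So these iterates converge
a.s., locally uniformly in $t$. This gives the continuous version, and it is
enough to consider rational $t$.

Keep $\xi$, $u$, $\epsilon$, $g$, $K$ from the previous proof and put
$A_tg:=\sum_{k\ge0}t(1-t)^kg_{-k}$. For the constant steps $\alpha_n=t$ we have
$D_n\le2t$ and $\norm{y_n-z^t(u)_n}\le(1-t)^n\norm{\xi-z^t(u)}$. We compose the
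estimate of Lemma \ref{domination} with $\theta^{-n-1}$ and let $n\to\infty$.
This yields
\[
 \delta:=\norm{z^t(u)-\xi}\le\epsilon+2Kt+A_tg\quad\text{a.s.}
\]
As in \eqref{compare}, the integrable variable $e:=\norm{x^t-z^t(u)}$ satisfies
$e\le(1-r)e_{-1}+\kappa t\,\delta_{-1}$. Therefore
$e\le\kappa t\sum_{k\ge0}(1-r)^k\delta_{-k-1}$. Since
\[
 \kappa t\sum_{k+j=l-1}(1-r)^k(1-t)^j=(1-r)^l-(1-t)^l,
\]
we obtain $\norm{x^t-\xi}\le e+\delta\le(\epsilon+2Kt+A_rg)/(1-\kappa)$. The
Abel means $A_rg$ have expectation $\E g\le\epsilon$, and they converge a.s.\ to
$\E g$ by Birkhoff's theorem for $\theta^{-1}$. As $\epsilon$ is arbitrary, the
result follows.
\end{myproof}

Integrability can be dispensed with if the pull toward the anchor is kept
bounded. In the next statement the anchor is $0$, which is an arbitrary point of
$C$.

\begin{thm}\label{nomoment}
Let $X$ be a separable $\cR$ space and $\{T_n\}$ any stationary sequence of
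nonexpansive self-mappings of $C$. Assume \Hyp2 and let
\begin{equation}\label{saturated}
 x_{n+1}=\Bigl(1-\frac{\alpha_n}{1+\norm{T_nx_n}}\Bigr)T_nx_n,\qquad x_0\in C.
\end{equation}
If $\cS\ne\emptyset$, there is $\xi\in\cS$, depending neither on $x_0$ nor on
the steps, such that $\norm{x_n-\xi_n}\to0$ a.s. If $\cS=\emptyset$, then a.s.\
the set $\{n:\norm{x_n}\le R\}$ has density zero for every $R$.
\end{thm}

\begin{myproof}
Let $\lambda(r):=r/(1+r)$ and $\Lambda(x):=\lambda(\norm x)x$. By Lemma
\ref{radial}, $\Lambda$ is nonexpansive. Since \eqref{saturated} is
\eqref{scheme} with $f_n=\Lambda\circ T_n$, the case $\cS=\emptyset$ is Lemma
\ref{escape}(i).

Otherwise Lemma \ref{radial} gives $\xi\in\cS$ with $Qu=\xi$, where
$u:=\Lambda(\xi)$. Define $y_n$ by \eqref{anchored}. As before,
$\delta_n:=\norm{y_n-\xi_n}\to0$ a.s. Put $\gamma:=(1+\norm\xi)^{-2}$ and
$e_n:=\norm{x_n-y_n}$. From \eqref{lip} and
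$1+\norm x\le(1+\norm y)(1+\norm{x-y})$ we get
\[
 \norm{\Lambda(T_nx_n)-u_{n+1}}\le r-\gamma_{n+1}\lambda(r),\qquad
 r:=\norm{T_nx_n-\xi_{n+1}}\le e_n+\delta_n .
\]
This bound is nondecreasing and $1$-Lipschitz in $r$. Hence
\[
 e_{n+1}\le e_n-\alpha_n\gamma_{n+1}\lambda(e_n)+\alpha_n\delta_n .
\]
Let $m_0:=0$ and $m_{n+1}:=(1-\alpha_n)m_n+\alpha_n\gamma_{n+1}$. Then
$0\le m_n\le1$, and $m_n\to\E\gamma>0$ a.s.\ by Lemma \ref{weights}. Fix
$\epsilon>0$ and put $s_n:=e_n+\lambda(\epsilon)m_n$. Almost surely, for all
large $n$,
\[
 s_{n+1}\le
 \begin{cases}
 s_n-\alpha_n(\lambda(\epsilon)m_n-\delta_n)
   \le s_n-\frac12\alpha_n\lambda(\epsilon)\E\gamma&\text{if }e_n\ge\epsilon,\\
 3\epsilon&\text{if }e_n<\epsilon.
 \end{cases}
\]
Since $\sum\alpha_n=\infty$, the second case occurs for some such $n$. From then
on $e_k\le s_k\le3\epsilon$. Thus $e_n\to0$ a.s.
\end{myproof}

In the following examples $X$ is a separable $\cR$ space and, unless otherwise
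stated, $f_n=f$ is a fixed contraction.

\subsection{Example 1}

If $\Omega$ is a single point, then $\cS=\Fix(T)$ and Theorem \ref{mainthm}(a)
is the viscosity theorem \cite[Theorem 4.2]{xu-2004}.

At the other extreme take $C=X$, $T_n=I$, $\alpha_n=1/(n+2)$, and let $f_n$ be
the constant mapping $v_n$, with $v\in L^1(X)$. Then
$x_n=(x_0+v_0+\dots+v_{n-1})/(n+1)$. The stationary orbits are the constants,
and \eqref{vi} gives $\xi=\E v$. This is Birkhoff's theorem with values in $X$.
Its scalar case is used in our proof.

\subsection{Example 2}

Let $U_0,\dots,U_{N-1}$ be nonexpansive self-mappings of $C$, indexed by
$\mathbb Z/N\mathbb Z$, and $T_n=U_{n\bmod N}$. A {\em cycle} is a family
$(\eta^i)$ with $\eta^{i+1}=U_i\eta^i$ for all $i\in\mathbb Z/N\mathbb Z$.

\begin{cor}
Assume \Hyp1 and $\Fix(U_{N-1}\cdots U_0)\ne\emptyset$. Then
$x_{kN+i}\to\xi^i$ strongly as $k\to\infty$, where $(\xi^i)$ is the only cycle
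such that
\[
 \sum_i\psca{f(\xi^i)-\xi^{i+1},J(\eta^{i+1}-\xi^{i+1})}\le0
 \quad\text{for every cycle }(\eta^i).
\]
\end{cor}

\begin{myproof}
Take $\Omega=\mathbb Z/N\mathbb Z$ and $\theta\omega=\omega+1$. The stationary
orbits are the cycles, and convergence in mean implies convergence at
$\omega=0$.
\end{myproof}

Under the fixed point condition of \cite{bauschke} and
\cite[Example 4]{chancelier}, every cycle is constant, and the limit is the
common fixed point found there.

\subsection{Example 3}

A nonexpansive $U$ is {\em attracting} if $\norm{Ux-q}<\norm{x-q}$ whenever
$q\in\Fix(U)$ and $x\notin\Fix(U)$. Metric projections in Hilbert space are
examples. Such mappings can be applied in any ergodic order, with no bound on
the waiting times.

\begin{cor}
Let $\{U_i\}$ be a finite or countable family of attracting mappings with
$F:=\bigcap_i\Fix(U_i)\ne\emptyset$. Let $T_n=U_{r_n}$, where $\{r_n\}$ is
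stationary and ergodic and $\Prob(r_0=i)>0$ for every $i$. Under \Hyp2, $x_n$
converges strongly a.s.\ to the only $\tilde x\in F$ with
$\psca{f(\tilde x)-\tilde x,J(q-\tilde x)}\le0$ for all $q\in F$.
\end{cor}

\begin{myproof}
Let $\xi\in\cS$ and $q\in F$. By \eqref{const},
$\norm{T_0\xi_0-q}=\norm{\xi_0-q}$, so $\xi_1=T_0\xi_0=\xi_0$ a.s. By ergodicity
$\xi$ is constant, and this constant is fixed by every $U_i$. Hence $\cS=F$ and
Theorem \ref{mainthm} applies.
\end{myproof}

\begin{rem}
For general nonexpansive mappings, stationary orbits are needed even when there
is a common fixed point. On $\mathbb R$ take $f\equiv1$ and
$T_nx=\sigma_n|x|$, where the $\sigma_n$ are independent signs of mean
$m\in(0,1)$. The only common fixed point is $0$, but
$\cS=\{c\,\sigma_{-1}:c\ge0\}$. Under \Hyp2 we get $x_n-m\sigma_{n-1}\to0$ a.s.
\end{rem}

\subsection{Example 4}

Let $T_n=U(r_n,\cdot)$, where the $r_n$ are independent and identically
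distributed and $U$ is measurable in its first variable and nonexpansive in its
second. The stochastic fixed point problem of \cite{hls} asks for an invariant
probability of the Markov chain $Y_{n+1}=T_nY_n$. We write $W_1$, $W_2$ for the
Wasserstein distances associated with the norm.

\begin{cor}
Assume \Hyp1 and $\sup_n\E\norm{T_n\cdots T_0\,0}<\infty$. Then the law of $x_n$
converges in $W_1$ to an invariant probability $\pi_\star$. If moreover $X$ is a
Hilbert space, $C$ is bounded and $f\equiv u\in C$, then every invariant
probability $\pi$ satisfies
\[
 \int\norm{x-u}^2d\pi\ge\int\norm{x-u}^2d\pi_\star+W_2(\pi,\pi_\star)^2 .
\]
In this case $\pi_\star$ is the unique invariant probability nearest to the
anchor.
\end{cor}

\begin{myproof}
Fatou's lemma and Lemma \ref{escape}(ii), with $\alpha_n=0$, give an integrable
stationary orbit. Let $\pi_\star$ be the law of $\xi=\mathbf Q(f)$. By its
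construction in Corollary \ref{implicit}, $x^t$ is a function of
$(r_n)_{n<0}$, and hence so is $\xi$. Thus $\xi_0$ is independent of $T_0$, and
$\xi_1=T_0\xi_0$ shows that $\pi_\star$ is invariant. Convergence in $W_1$
follows from $\E\norm{x_n-\xi_n}\to0$.

For the second part, enlarge the probability space and take $Y_0$ of law $\pi$,
independent of $\{r_n\}$. Let $z=z^t(u)$, with law $\pi^t$. Lemma
\ref{telescope} with $\alpha_n=0$ shows that the Ces\`aro means of
$\E\psca{u-z_n,Y_n-z_n}$ have a nonpositive upper limit. Now
\[
 \norm{Y_n-u}^2=\norm{z_n-u}^2+\norm{Y_n-z_n}^2-2\psca{u-z_n,Y_n-z_n}.
\]
Taking expectations and Ces\`aro means gives the desired inequality with $\pi^t$
in place of $\pi_\star$. Finally $z^t(u)\to\xi$ in $L^1(X)$, hence in $L^2(X)$
since $C$ is bounded.
\end{myproof}

\subsection{Example 5}

Two projections of an interval are enough to show that \Hyp2 is sharp. The
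mechanism is akin to the failure of weighted strong laws in \cite{jop}.

\begin{thm}\label{sharp}
Let $\{\alpha_n\}$ be nonincreasing with $\alpha_n\to0$ and
$\sup_nn\alpha_n=\infty$. Let $C=[0,1]$ and $f\equiv1$. There is a stationary
ergodic sequence $\{T_n\}$, each term of which is the identity or the zero
mapping, such that $\cS=\{0\}$ and, almost surely, $\liminf x_n=0$ and
$\limsup x_n=1$.
\end{thm}

\begin{myproof}
Choose $n_1<n_2<\cdots$ with $n_j\alpha_{n_j}\ge4^j$; in particular
$n_j\ge4^j$. The integers $L_j:=\lceil j/\alpha_{n_j}\rceil$ are strictly
increasing, and $L_j\le(j+1)4^{-j}n_j$. Let $G$ equal $L_j+1$ with probability
$j/n_j$ for each $j\ge1$, and $1$ otherwise. This is possible since
$\sum j4^{-j}<1$, and $\E G\le1+\sum j(j+1)4^{-j}<\infty$.

Consider the Markov chain on $\{0,1,2,\dots\}$ which moves from $k\ge1$ to
$k-1$, and from $0$ to an independent copy of $G-1$. It is irreducible and
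positive recurrent, so its two-sided stationary version $\{r_n\}$ is ergodic.
Put $T_n=0$ if $r_n=0$, and $T_n=I$ otherwise. Then $\cS=\{0\}$ by
\eqref{const}. When $r_n=0$ we have $x_{n+1}=\alpha_n$, so $\liminf x_n=0$.

Let $\tau_0<\tau_1<\cdots$ be the nonnegative times at which $r_n=0$. Their gaps
are independent copies of $G$. Put $k_j:=\lfloor n_j/(2\E G)\rfloor$. By the law
of large numbers, a.s.\ $\tau_{k_j}\le n_j$ for all large $j$. The probability
that none of the first $k_j$ gaps equals $L_j+1$ is $(1-j/n_j)^{k_j}$, which
tends to $0$. So, almost surely, for infinitely many $j$ there are $L_j$
consecutive identities between times $0$ and $n_j$. Along such a run $1-x_n$ is
multiplied by at most $(1-\alpha_{n_j})^{L_j}\le e^{-j}$. Hence
$\limsup x_n=1$.
\end{myproof}

\section{A collection of lemmas}\label{seclem}

In this section $X$ is a separable $\cR$ space. We start with the retraction
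onto the stationary orbits.

\begin{lem}\label{bochner}
$L^2(X)$ is an $\cR$ space, and its duality mapping is $J$ applied pointwise.
\end{lem}

\begin{myproof}
The space $L^2(X)$ is reflexive with dual $L^2(X^\star)$ \cite{diestel-uhl}. For
$\zeta\in L^2(X)$, the function $J\zeta$ is weakly measurable with values in the
separable space $X^\star$, hence measurable. It is clearly a duality functional
of $\zeta$. If $\phi$ is any duality functional of $\zeta$, the nonnegative
function $\norm\zeta^2+\norm\phi^2-2\psca{\zeta,\phi}$ has mean zero, so
$\phi=J\zeta$.

Let $h\in L^2(X)$, and let $\zeta^k,\eta^k$ be bounded in $L^2(X)$ with
$\norm{\zeta^k-\eta^k}_2\to0$. We must show that $\E Z^k\to0$, where
$Z^k:=|\psca{h,J\zeta^k-J\eta^k}|$. For $\epsilon>0$, the probability
$\Prob(Z^k>\epsilon)$ is at most
\[
 \Prob(\norm{\zeta^k}+\norm{\eta^k}>M)+\Prob(\rho(h,M,\delta)>\epsilon)
 +\Prob(\norm{\zeta^k-\eta^k}>\delta).
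\]
Choosing $M$ large, then $\delta$ small, then $k$ large, we see that $Z^k\to0$
in probability. Moreover
$\E[\one_AZ^k]\le\norm{\one_Ah}_2(\norm{\zeta^k}_2+\norm{\eta^k}_2)$ for every
event $A$, so the $Z^k$ are uniformly integrable.
\end{myproof}

\begin{lem}\label{retraction}
Suppose $\cS\neq\emptyset$. For $u\in\cC_1$, $z^t(u)$ converges in $\cC_1$ as
$t\to0$ to some $Qu\in\cS$. The mapping $Q$ is a nonexpansive retraction of
$\cC_1$ onto $\cS$, and $Qu$ is the only $\xi\in\cS$ such that
\begin{equation}\label{viu}
 \E\psca{u-\xi,J(\eta-\xi)}\le0\quad\text{for all }\eta\in\cS .
\end{equation}
\end{lem}

\begin{myproof}
For $u\in\cC_2$, the convergence and \eqref{viu} follow from Lemma
\ref{bochner} and Theorems \ref{fpp} and \ref{reich}, applied to the subset
$\cC_2-p$ of $L^2(X)$.

The set $\cC_\infty\subset\cC_2$ is dense in $\cC_1$: replace $u$ by $p$ where
$\norm{u-p}$ is large. The equation defining $z^t$ gives
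$\norm{z^t(u)-z^t(v)}_1\le\norm{u-v}_1$. Hence $z^t(u)$ converges for every
$u\in\cC_1$, the limit lies in the closed set $\cS$, and $Q$ is nonexpansive.
Clearly $Q\xi=\xi$ for $\xi\in\cS$.

If $u^k\in\cC_2$ tends to $u$ in $\cC_1$, then $Qu^k\to Qu$ in $\cC_\infty$ by
\eqref{const}. So $J(\eta-Qu^k)$ is uniformly bounded and converges
weak$^\star$ a.s., and \eqref{viu} passes to the limit by dominated convergence.
If $\xi$ and $\xi'$ both satisfy \eqref{viu}, we test each against the other and
add. This gives $d(\xi,\xi')^2\le0$.
\end{myproof}

The usual proofs rely on $\norm{x_n-Tx_n}\to0$ for a fixed mapping $T$, which is
not available here. The next inequality takes its place.

\begin{lem}\label{telescope}
Let $u\in\cC_1$, $z=z^t(u)$ and $s=t/(1-t)$. Let $\alpha_n\in[0,1]$, let
$y_{n+1}=\alpha_nu_{n+1}+(1-\alpha_n)T_ny_n$ with any $y_0\in C$, and put
$d_n:=\norm{y_n-z_n}$. Then
\[
 2s\psca{u_{n+1}-z_{n+1},J(y_{n+1}-z_{n+1})}
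 \le d_n^2-d_{n+1}^2+\alpha_n\norm{u_{n+1}-T_nz_n}^2 .
\]
\end{lem}

\begin{myproof}
Apply \eqref{subgrad} with $a=y_{n+1}-z_{n+1}$ and
$b=z_{n+1}-T_nz_n=s(u_{n+1}-z_{n+1})$. We have
\[
 a+b=\alpha_n(u_{n+1}-T_nz_n)+(1-\alpha_n)(T_ny_n-T_nz_n),
\]
so $\norm{a+b}^2\le\alpha_n\norm{u_{n+1}-T_nz_n}^2+d_n^2$ by convexity.
\end{myproof}

We come to the central estimate. It is essential that $g$ and $K$ depend neither
on $n$ nor on the steps.

\begin{lem}\label{domination}
Suppose $\cS\ne\emptyset$. Let $u\in\cC_1$, $\xi=Qu$ and $\epsilon>0$. There are
a constant $K$ and a random variable $g\ge0$ with $\E g\le\epsilon$ having the
following property. Almost surely, for all steps in $(0,1)$ and all $n\ge0$, the
sequence \eqref{anchored} satisfies
\[
 \norm{y_{n+1}-\xi_{n+1}}\le\epsilon+\sum_{k=0}^nw_{n,k}\,g_{k+1}+KD_n .
\]
\end{lem}

\begin{myproof}
Choose $v\in\cC_\infty$ with $\norm{u-v}_1\le\epsilon/4$ and put $\eta:=Qv$. By
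Lemma \ref{retraction} and \eqref{const}, $\norm{\xi-\eta}\le\epsilon/4$ a.s.
Define $y'_0=\eta_0$ and $y'_{n+1}=\alpha_nv_{n+1}+(1-\alpha_n)T_ny'_n$. By
induction,
$\norm{y_{n+1}-y'_{n+1}}\le\epsilon/4+\sum_kw_{n,k}\norm{u_{k+1}-v_{k+1}}$.
Therefore
\begin{equation}\label{reduce}
 \norm{y_{n+1}-\xi_{n+1}}\le\frac\epsilon2
 +\sum_{k=0}^nw_{n,k}\norm{u_{k+1}-v_{k+1}}+\norm{y'_{n+1}-\eta_{n+1}} .
\end{equation}

Take $M>0$ with $\norm{v-\eta}\le M$ a.s. By induction
$\norm{y'_n-\eta_n}\le M$. Let $z=z^t(v)$, with $t$ to be chosen. The mapping
$tv+(1-t)\cT$ preserves the closed set
$\{\zeta:\norm{\zeta-\eta}_\infty\le M\}$, so $\norm{z-\eta}\le M$ a.s. For
every $y\in X$ with $\norm{y-\eta}\le M$,
\begin{align}
 &\psca{v-\eta,J(y-\eta)}-\psca{v-z,J(y-z)}\nonumber\\
 &\qquad=\psca{v-\eta,J(y-\eta)-J(y-z)}+\psca{z-\eta,J(y-z)}\le h,
 \label{switch}
\end{align}
where, for any $\delta>0$,
\[
 h:=\rho(v-\eta,2M,\delta)+3M^2\one_{\{\norm{z-\eta}>\delta\}}
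 +2M\norm{z-\eta} .
\]
The random variable $h$ does not involve $y$. Its first term is at most $4M^2$
and tends to $0$ pointwise as $\delta\to0$, by \eqref{rho}. For fixed $\delta$
the other two terms tend to $0$ in mean as $t\to0$, by Lemma \ref{retraction}.
We fix $\delta$, then $t$, so that $\E h\le\epsilon^2/2$.

By \eqref{subgrad} with $a=y'_{n+1}-\eta_{n+1}$ and
$b=-\alpha_n(v_{n+1}-\eta_{n+1})$,
\[
 \norm{y'_{n+1}-\eta_{n+1}}^2\le(1-\alpha_n)\norm{y'_n-\eta_n}^2
 +2\alpha_n\psca{v_{n+1}-\eta_{n+1},J(y'_{n+1}-\eta_{n+1})}.
\]
We bound the last pairing by \eqref{switch}, taken at $\theta^{n+1}\omega$, and
by Lemma \ref{telescope}. Here $d_k:=\norm{y'_k-z_k}\le2M$ and
$\norm{v_{k+1}-T_kz_k}\le2M$. Iterating from $y'_0=\eta_0$ gives, with
$s=t/(1-t)$,
\[
 \norm{y'_{n+1}-\eta_{n+1}}^2\le\sum_{k=0}^nw_{n,k}
 \Bigl(2h_{k+1}+\frac{d_k^2-d_{k+1}^2+4M^2\alpha_k}s\Bigr).
\]
Summation by parts gives
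$\sum_kw_{n,k}(d_k^2-d_{k+1}^2)\le\sum_k(w_{n,k}-w_{n,k-1})d_k^2$. Hence
\[
 \norm{y'_{n+1}-\eta_{n+1}}^2\le2\sum_{k=0}^nw_{n,k}h_{k+1}+\frac{4M^2}sD_n .
\]
Insert this in \eqref{reduce}, using $r\le\epsilon/2+r^2/(2\epsilon)$. The lemma
follows with $g:=\norm{u-v}+h/\epsilon$ and $K:=2M^2/(s\epsilon)$. The only null
sets discarded are the translates under $\theta$ of those attached to $\xi$,
$v$, $\eta$ and $z$, and they do not depend on the steps.
\end{myproof}

The next two lemmas concern real sequences.

\begin{lem}[{\cite[Lemma 2.5]{xu-2002}}]\label{xu}
Let $s_n\ge0$ satisfy $s_{n+1}\le(1-a_n)s_n+a_nb_n+c_n$, where $a_n\in[0,1]$,
$\sum a_n=\infty$, $\limsup b_n\le0$, $c_n\ge0$ and $\sum c_n<\infty$. Then
$s_n\to0$.
\end{lem}

\begin{lem}\label{weights}
Under \Hyp1, $D_n\to0$. Under \Hyp2, $\sum_{k=0}^nw_{n,k}g_{k+1}\to\E g$ a.s.\
for every integrable real random variable $g$.
\end{lem}

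\begin{myproof}
Since $w_{n+1,k}=(1-\alpha_{n+1})w_{n,k}$ for $k\le n$,
\[
 D_{n+1}\le(1-\alpha_{n+1})D_n+|\alpha_{n+1}-\alpha_n|
 +\alpha_{n+1}(\alpha_n+\alpha_{n+1}).
\]
The first claim follows from Lemma \ref{xu}.

For the second, $\sigma_k:=(g_1+\dots+g_{k+1})/(k+1)$ tends to $\E g$ a.s. Put
$w_{n,n+1}:=0$ and $c_{n,k}:=(k+1)(w_{n,k}-w_{n,k+1})$. Then
$\sum_kw_{n,k}g_{k+1}=\sum_kc_{n,k}\sigma_k$. We have
$\sum_kc_{n,k}=\sum_kw_{n,k}\to1$, and $c_{n,k}\to0$ for fixed $k$. Let
$A:=\sup_nn\alpha_n$. For $k<n$, monotonicity of the steps gives
$w_{n,k}\ge(1-\alpha_{k+1})w_{n,k+1}$, so $c_{n,k}\ge-Aw_{n,k+1}$. Also
$c_{n,n}\ge0$. Hence $\sum_k|c_{n,k}|\le1+2A$, and Toeplitz's theorem applies.
\end{myproof}

We turn to the existence of stationary orbits. Only reflexivity and separability
are used in the next two lemmas. The first is a nonexpansive counterpart of
Schmidt's criterion for a real cocycle to be a coboundary \cite{schmidt}; see
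\cite{cnp} for bounded cocycles of isometries.

\begin{lem}\label{existence}
If $a:=\limsup_N\frac1N\sum_{k<N}\Prob(\norm{\cT^k0}\le R_0)>0$ for some integer
$R_0$, then $\cS\neq\emptyset$.
\end{lem}

\begin{myproof}
Let $\mathcal U$ be a free ultrafilter along which these averages tend to $a$.
For a random point $\zeta$ and an integer $R\ge0$ define, as a weak limit in
$L^2(\mathbb R)$,
\[
 \Phi_R(\zeta):=\lim_{N\to\mathcal U}\frac1N\sum_{k<N}
 \one_{\{\norm{\cT^k0-\zeta}\le R\}} .
\]
Weak limits preserve linear inequalities holding a.s.\ on a fixed event. So
$0\le\Phi_R\le1$ and, for integers $r\ge0$,
\begin{align}
 \Phi_R(\zeta)&\le\Phi_{R+r}(\eta)
   &&\text{on }\{\norm{\zeta-\eta}\le r\},\label{p1}\\
 \Phi_R(\zeta)+\Phi_R(\eta)&\le\Phi_{R+r}(\eta)
   &&\text{on }\{2R<\norm{\zeta-\eta}\le r\},\label{p2}\\
 \Phi_R(\zeta)\circ\theta^{-1}&\le\Phi_R(\cT\zeta).\label{p3}
\end{align}
For \eqref{p2}, the two balls of radius $R$ are disjoint. For \eqref{p3}, use
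\eqref{lift} and note that shifting $k$ changes the average by at most $1/N$.

By \eqref{p1}, $\mu:=\sup_R\Phi_R(\zeta)$ does not depend on $\zeta$. By
\eqref{p3}, $\mu\circ\theta^{-1}\le\mu$. Thus $\mu$ is constant, and
$\mu\ge\E\Phi_{R_0}(0)=a>0$. Choose $R$ such that $B:=\{\Phi_R(0)>\mu/2\}$ has
positive probability. By ergodicity
$\tau(\omega):=\min\{j\ge0:\theta^{-j}\omega\in B\}$ is a.s.\ finite. Define
$\zeta:=\cT^j0$ on $\{\tau=j\}$. On that event, \eqref{p1} with $r=0$ and
\eqref{p3} give
\[
 \Phi_R(\zeta)=\Phi_R(\cT^j0)\ge\Phi_R(0)\circ\theta^{-j}>\mu/2 .
\]
By \eqref{p3} again, $\Phi_R(\cT^n\zeta)>\mu/2$ a.s.\ for all $n\ge0$. Now
\eqref{p2} forces $\norm{\cT^n\zeta-\zeta}\le2R$ a.s.

Let $D$ be the set of random points $\eta$ with
$\limsup_n\norm{\eta-\cT^n\zeta}_2\le2R$. It contains $\zeta$ and is invariant
under $\cT$, and $D-\zeta$ is a bounded closed convex subset of $L^2(X)$. By
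Theorem \ref{fpp}, $\cT$ has a fixed point in $D$.
\end{myproof}

\begin{lem}\label{escape}
Let $\{x_n\}$ be given by \eqref{scheme}, where the $f_n$ are only assumed
nonexpansive, $\alpha_n\in[0,1]$ and $\alpha_n\to0$.
\begin{itemize}
\item[(i)] If $\cS=\emptyset$, then a.s.\ $\{n:\norm{x_n}\le R\}$ has density
zero for every $R$.
\item[(ii)] If $\cS$ has no integrable element, then
$\frac1N\sum_{n<N}\norm{x_n}\to\infty$ a.s.
\end{itemize}
\end{lem}

\begin{myproof}
Let $\eta$ be a random point and $H:=\norm{\cF\eta-\cT\eta}$. As
$\alpha_nf_n+(1-\alpha_n)T_n$ is nonexpansive,
\[
 \norm{x_{n+1}-(\cT\eta)_{n+1}}\le\norm{x_n-\eta_n}+\alpha_nH_{n+1}.
\]
For $\epsilon>0$, the upper density of $\{n:\alpha_nH_{n+1}>\epsilon\}$ is a.s.\
at most $\Prob(H>M)$ for every $M$, so it is zero. Apply this to
$\eta=\zeta,\cT\zeta,\dots,\cT^{j-1}\zeta$. For each random point $\zeta$ and
each $j\ge0$ we find that a.s., for all $n$ outside a set of density zero,
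\begin{equation}\label{local}
 \norm{x_{n+j}-(\cT^j\zeta)_{n+j}}\le\norm{x_n-\zeta_n}+1 .
\end{equation}

Below, $R$, $M$, $L$ and $j$ are integers, so \eqref{local} and Birkhoff's
theorem are used only countably many times. We fix $\omega$ outside the
corresponding null sets. For a free ultrafilter $\mathcal U$, the formula
$\mathfrak m(b_n):=\lim_{\mathcal U}\frac1N\sum_{n<N}b_n$ defines a positive,
shift invariant linear form on bounded sequences. It ignores sets of density
zero.

(i) Suppose that $A:=\{n:\norm{x_n}\le R\}$ has upper density $a>0$. Choose
$\mathcal U$ with $\mathfrak m(\one_A)=a$. By \eqref{local} with $\zeta=0$, if
$n$ and $n+j$ lie in $A$ then $\norm{(\cT^j0)_{n+j}}\le2R+1$, except for a set
of $n$ of density zero. Hence
\[
 \mathfrak m\bigl(\one_A(n)\one_A(n+j)\bigr)\le\Prob(\norm{\cT^j0}\le2R+1).
\]
The Cauchy--Schwarz inequality for $b_n:=\sum_{i<L}\one_A(n+i)$ gives
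\[
 a^2L^2\le\mathfrak m(b_n^2)\le2L\sum_{j<L}\Prob(\norm{\cT^j0}\le2R+1)
\]
for every $L$. By Lemma \ref{existence}, $\cS\ne\emptyset$.

(ii) In view of (i) we may assume that there is some $p\in\cS$. Suppose that
$\frac1N\sum_{n<N}\norm{x_n}\le K$ for infinitely many $N$, and let $\mathcal U$
contain the set of these $N$. Choose $R>4K$ with $\Prob(\norm p>R)\le1/4$. Then
$A:=\{n:\norm{x_n-p_n}\le2R\}$ satisfies $\mathfrak m(\one_A)\ge1/2$.

Put $h:=\min(\norm p,M)$ and $h^L:=\frac1L\sum_{j<L}h_j$. By \eqref{local} with
$\zeta=p$, for $j<L$ and all $n\in A$ outside a set of density zero,
\[
 h_{n+j}\le\min(\norm{x_{n+j}},M)+2R+1 .
\]
Averaging over $j$ and applying $\mathfrak m$ gives
\[
 \tfrac12\E h-\E|h^L-\E h|\le\mathfrak m\bigl(\one_A(n)\,h^L_n\bigr)\le K+2R+1 .
\]
Let $L\to\infty$, using the mean ergodic theorem, and then let $M\to\infty$. We
obtain $\E\norm p<\infty$, a contradiction.
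\end{myproof}

The last lemma provides the limit in Theorem \ref{nomoment}.

\begin{lem}\label{radial}
The self-mapping $\Lambda(x)=\frac{\norm x}{1+\norm x}\,x$ of $C$ satisfies
\begin{equation}\label{lip}
 \norm{\Lambda(x)-\Lambda(y)}\le
 \Bigl(1-\frac1{(1+\norm x)(1+\norm y)}\Bigr)\norm{x-y}.
\end{equation}
If $\cS\neq\emptyset$, there is $\xi\in\cS$ with $Q\Lambda(\xi)=\xi$.
\end{lem}

\begin{myproof}
With $a=\norm x$ and $b=\norm y$,
\[
 \Lambda(x)-\Lambda(y)=\frac a{1+a}(x-y)+\frac{a-b}{(1+a)(1+b)}\,y .
\]
Since $|a-b|\le\norm{x-y}$, this gives \eqref{lip}.

As $\norm{\Lambda(x)-x}\le1$, we have $\Lambda(\eta)\in\cC_\infty$ for
$\eta\in\cS$. So $\Gamma\eta:=Q\Lambda(\eta)$ defines a self-mapping of the
complete metric space $(\cS,d)$. Fix $p\in\cS$. By \eqref{lip}, on the closed
ball of centre $p$ and radius $R$ the mapping $\Gamma$ is Lipschitz with
constant $1-\E[(1+R+\norm p)^{-2}]<1$. It remains to find an invariant ball.

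Let $\eta\in\cS$ and $r=d(\eta,p)$. Then
$|r-\norm p|\le\norm\eta\le r+\norm p$, and by convexity
\[
 \norm{\Lambda(\eta)-p}\le r-\frac{r-\norm p}{1+\norm\eta}\le r-\phi(r),
 \qquad
 \phi(r):=\frac{(r-\norm p)^+}{1+r+\norm p}-\one_{\{\norm p>r\}} .
\]
Hence $d(\Gamma\eta,p)\le r-\E\phi(r)$. We have $|\phi(r)|\le1$, and
$\phi(r)\to1$ a.s.\ as $r\to\infty$. So there is $r_0$ with $\E\phi(r)\ge0$ for
all $r\ge r_0$. The closed ball of radius $r_0+1$ is therefore invariant under
$\Gamma$, and Banach's fixed point theorem concludes the proof.
\end{myproof}

\end{document}
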